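# On the Number of Aggregation Layers in Set Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for sets of vectors, images or graphs alternate between processing each element separately and aggregating over the set. Experiments favor frequent aggregation, but approximation theory has mostly treated a single aggregation step, and the known separations between numbers of steps assume bounded precision. In this paper we determine how the number $r$ of aggregation steps trades off against their *bandwidth*, the number of reals pooled per step, when the rest of the network consists of arbitrary continuous maps.

For sets of $n$ elements in dimension $d$, we first exhibit a function that a four-channel network computes with $r+1$ steps of bandwidth one. With $r$ steps, no network beats a constant predictor on it unless its bandwidth is $\Omega_r((nd)^{1/\lceil r/2\rceil})$. We then prove a matching collapse theorem. Every network that pools $m\le nd$ numbers in total, over any number of steps, can be uniformly approximated with $2k-1$ sum-aggregation steps of bandwidth $O(m(nd/m)^{1/k})$. The optimal exponents are therefore $1,1,\frac12,\frac12,\frac13,\frac13,\dots$. Finally, we show that the collapse fails for max aggregation and for exact representation.

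## 1. Introduction

A network that learns from a set must decide how often its elements exchange information. DeepSets (Zaheer et al., 2017) and PointNet (Qi et al., 2017), in their basic form, pool once. Models for image bursts and multi-view data pool after every convolutional block (Aittala & Durand, 2018; Sridhar et al., 2019). Maron et al. (2020) characterized the linear equivariant layers for sets whose elements have symmetries of their own. The resulting *Deep Sets for Symmetric elements* (DSS) networks pool in every layer. Their experiments ask when and how to aggregate, and find large gains from aggregating throughout the network.

Existing theory does not say what an additional aggregation step is worth. Maron et al. separate DSS networks from networks that encode each element invariantly, but that argument concerns the symmetry of the pooled features and not the number of steps. Universality does not settle the question either, since a single step that pools $2nd+1$ numbers already determines the set. One has to ask how much must be pooled in a given number of steps.

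Communication complexity answers such questions when messages are bits. Its arguments do not apply to the continuous model in which set networks are usually analyzed, because one real number can encode any multiset over a finite alphabet. We show that a hierarchy nevertheless exists in the continuous model, and that it differs from the discrete one.

Let $w_r^*(n,d,m)$ be the least bandwidth with which $r$ sum-aggregation steps can approximate, to every accuracy, every network that pools at most $m$ numbers in total. Put $N=nd$ and $k=\lceil r/2\rceil$. For $n\ge r+1$ and $r+1\le m\le N$ we prove

$$\frac1{2r}\Big(\frac{N}{2r+2}\Big)^{1/k}\;<\;w_r^*(n,d,m)\;\le\;18\,m\Big(\frac Nm\Big)^{1/k}. \tag{1}$$

For fixed $r$ and $m$ the answer is thus $\Theta(N^{1/\lceil r/2\rceil})$. In the worst case two steps are no better than one, up to a constant factor, while three steps bring the bandwidth down to order $\sqrt N$.

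Our contributions are the following. (1) We prove a strict hierarchy in the number of aggregation steps, with no assumption on precision, smoothness or network size. (2) We prove a collapse theorem which shows that its exponent is optimal for every $r$, and realize it with DSS layers. (3) We show that with max aggregation, or for exact representation, bandwidth $\Omega_r(n)$ is necessary for every $r$.

## 2. Previous work

**Latent dimension of set networks.** For one aggregation step and scalar elements, universality requires latent dimension $n$, both for exact representation (Wagstaff et al., 2019) and for uniform approximation (Wagstaff et al., 2022). In dimension $d$, latent dimension $2nd+1$ suffices (Dym & Gortler, 2025; Amir et al., 2023). Syed et al. (2026) proved the lower bound $d(n-1)$, as well as bounds for Janossy pooling, using the Borsuk–Ulam theorem. In their hard instance one element labels a region for the others, which is close in spirit to our case $r=1$. Zweig & Bruna (2022) separate DeepSets from pairwise models for analytic activations. All these results concern a single pooling step.

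**Rounds of communication.** Pointer chasing is the standard source of round hierarchies (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993). For a fixed number of pointers, removing one round forces a linear number of bits. This yields lower bounds for bounded-precision sequence models (Sanford et al., 2024; Zubić et al., 2026). For real-valued messages, Abelson (1980) studied exact computation by smooth protocols, and Kozachinskiy (2024) treated one-layer transformers with a readout of bounded size. We know of no earlier round hierarchy or round collapse for uniform approximation by arbitrary continuous maps.

**Continuous measurements.** Krieg et al. (2024) recover a vector in $\mathbb R^N$ to any accuracy from $O(\log N)$ adaptive continuous measurements. They locate a color class of a fine partition by bisection and then encode a cell by one number. Our upper bound uses this search, together with the shifted grids of Kolmogorov (1957) and Ostrand (1965). Their choice of the next measurement is necessarily discontinuous, so a network cannot make it. Lemma 2 below is what overcomes this obstruction.

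## 3. Preliminaries

### 3.1 Notation and basic definitions

An input is $X=(x_1,\dots,x_n)\in\mathcal X^n$, where $\mathcal X=[0,1]^d$, and $N=nd$. The elements have a symmetry group $H\le S_d$, and $G=S_n\times H$ permutes the rows and columns of $X$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $z_+=\max(z,0)$. Approximation is always uniform on $\mathcal X^n$.

### 3.2 Aggregation networks

An *$r$-step network* computes

$$s_t=\sum_{i=1}^n\phi_t(x_i,s_1,\dots,s_{t-1})\in\mathbb R^{w_t},\qquad t=1,\dots,r, \tag{2}$$

and outputs $\rho(x_i,s_1,\dots,s_r)$ at element $i$. The maps $\phi_t$ and $\rho$ are arbitrary continuous functions. We call $(s_1,\dots,s_r)$ the *transcript*, $\max_t w_t$ the *bandwidth*, and $\sum_t w_t$ the *total bandwidth*. An invariant function is identified with the function that repeats its value in every output entry.

The model includes mean pooling and attention through inducing points (Lee et al., 2019), since a softmax average is a ratio of two sums. It does not include attention between all pairs of elements.

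### 3.3 DSS networks

A DSS layer has the form $L(X)_i=L_1x_i+L_2\sum_jx_j+b$. Here $L_1,L_2$ are linear $H$-equivariant maps between feature spaces of the form $\mathbb R^{d\times c}$, where $c$ counts channels, and $b$ is $H$-invariant. The layer *aggregates* if $L_2\ne0$, and its bandwidth is $\operatorname{rank}L_2$. A final pooling layer counts as an aggregating layer.

By induction, the features of element $i$ are a continuous function of $x_i$ and of the quantities pooled so far. Hence a DSS network with $r$ aggregating layers, any number of other layers, and continuous activations is an $r$-step network of the same bandwidth.

## 4. A hierarchy of aggregation steps

### 4.1 The hard function

Let $r\ge1$, $n\ge r+1$ and $M=d\lfloor n/(r+1)\rfloor$. The tent function $\Lambda(z)=z_+-2(z-1)_++(z-2)_+$ equals $z$ on $[0,1]$ and vanishes outside $(0,2)$. Put $p_0=0$ and

$$p_t=\sum_{i=1}^n\sum_{v=1}^d\Lambda\big(2Nx_{iv}-2M(t-1)-2Mp_{t-1}\big),\qquad F(X)=\min(p_{r+1},1). \tag{3}$$

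On suitable inputs, $p_{t-1}$ is the address of an entry of $X$ and $p_t$ is the value stored there.

For every $H$, a ReLU DSS network computes $F$ exactly with $r+1$ aggregating layers of bandwidth one. It has four channels, one for the input and three for $\Lambda$, and its weights are $O(N)$. Since $0\le F\le1$, a constant predictor has error $1/2$.

### 4.2 The lower bound

We need a notion of largeness that survives fixing a real-valued message. Consider a cube $[0,1]^E$ and a set of coordinates $I\subseteq E$. An *$I$-test* is a continuous map $g:[0,1]^E\to\mathbb R^I$ such that, for each $e\in I$, we have $g_e<0$ on the face $a_e=0$ and $g_e>0$ on the face $a_e=1$. A closed set $B\subseteq[0,1]^E$ is *$I$-essential* if every $I$-test has a zero in $B$. This is the notion of an essential family from dimension theory.

**Lemma 1.** *Let $B$ be $I$-essential, let $I=I_0\sqcup\dots\sqcup I_D$, and let $f:B\to\mathbb R^D$ be continuous. Then some fiber of $f$ is $I_\nu$-essential for some $\nu$.*

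This is a Lusternik–Schnirelmann argument of a known kind; see Karasev (2012) for a cohomological version. Section A gives a direct proof.

**Theorem 1.** *Let $k=\lceil r/2\rceil$. If $(2rw)^k\le M$, then every $r$-step network of bandwidth $w$ has error at least $1/2$ on $F$. This remains true if the sums in (2) are replaced by continuous, associative and commutative operations on $\mathbb R^{w_t}$.*

*Proof idea.* We split the input into $r+1$ arrays, each pointing into the next. An adversary fixes the transcript while keeping the later arrays essential and the next pointer undetermined. By Lemma 1, fixing a message divides the number of essential coordinates by $O(rw)$. Two consecutive messages of the later arrays can be fixed together, so this loss is paid only $\lceil r/2\rceil$ times. The full proof is in Section A.

**Relation to Maron et al. (2020).** One difference between DSS and earlier models is that DSS aggregates in every layer. Theorem 1 shows that omitting a single aggregation can raise the required bandwidth from $1$ to a power of the input size. No amount of computation on individual elements compensates for it.

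## 5. A collapse theorem

The bounded-precision theory suggests that Theorem 1 should hold for bandwidth up to $\Omega_r(N)$. We now show that this is false for every $r\ge3$, whichever hard function of bounded total bandwidth is used.

### 5.1 Implicit statistics

It is convenient to treat a class that is larger than deep networks. Let $P\subset\mathbb R^m$ be compact and let $\xi:\mathcal X\times P\to\mathbb R^m$ be continuous. Suppose that for every probability measure $\mu$ on $\mathcal X$ the equation

$$\Xi_\mu(p):=\int\xi(x,p)\,d\mu(x)=0$$

has exactly one solution $Z(\mu)\in P$. We call $Z$ an *implicit statistic of dimension $m$*. Its graph is closed and $P$ is compact, so $Z$ is weakly continuous. We write $Z(X)$ and $\Xi_X$ when $\mu$ is the empirical measure of $X$.

The transcript of a network of total bandwidth $m$ is such a statistic. To see this, take $\xi_t(x,p)=n\phi_t(x,p_1,\dots,p_{t-1})-p_t$ and let $P$ be a large box. These equations determine the blocks $p_1,p_2,\dots$ one after another.

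The next lemma is the main tool. A continuous map cannot always select a few of the positive entries of a score vector, because of ties. With one more aggregation step, however, a network either makes such a selection or learns $Z$.

**Lemma 2 (select or solve).** *Let $Z$ be an implicit statistic of dimension $m$, let $V$ be a finite set, and let $W\ge1$ and $\varepsilon>0$. Let $\Sigma$ be the set of vectors in $\mathbb R^V_{\ge0}$ with at most $W$ nonzero entries. There are continuous maps $\psi:\mathcal X\times\Sigma\to\mathbb R^{3W}$ and $\alpha:\Sigma\times\mathcal X^n\to\mathbb R^V_{\ge0}$ such that, with $\zeta(y,X)=\sum_i\psi(x_i,y)$:*

*(a) $\alpha(y,X)$ is determined by $y$ and $\zeta(y,X)$;*

*(b) the support of $\alpha(y,X)$ lies in the support of $y$ and has at most $2m+1$ elements;*

*(c) if $y\ne0$, $\alpha(y,X)=0$ and $\zeta(y,X')=\zeta(y,X)$, then $|Z(X)-Z(X')|<\varepsilon$.*

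*Proof idea.* We break ties by multiplying each score by a generic function of a guess for $Z(X)$. As in list decoding, only a short list of guesses can leave a large tie, and this list depends on $y$ alone. One aggregation step tests the equation $\Xi_X(p)=0$ on the whole list. We then form, continuously, a guess that is consistent with the test. A guess outside the list breaks the tie. A guess on the list has passed the test and is therefore accurate. The full proof is in Section B.

**Theorem 2.** *Let $Z$ be an implicit statistic of dimension $m$ and let $k\ge1$. For every $\varepsilon>0$, some $(2k-1)$-step network approximates $Z$ within $\varepsilon$ with bandwidth at most*

$$w=3(2m+1)\left\lceil\Big(\frac{N+1}{2m+1}\Big)^{1/k}\right\rceil .$$

*In particular, every network of total bandwidth $m$ is a uniform limit of $(2k-1)$-step networks of bandwidth $w$.*

*Proof idea.* Among more than $N$ shifted fine grids, some grid stays away from all entries of $X$. Once such a grid is known, one pooled number describes the whole set up to the mesh size. We arrange the grids as the leaves of a forest of depth $k$ and search it. Odd steps score the children of the selected nodes, and even steps apply Lemma 2. Either the search reaches a good leaf, or a selection fails and $Z$ is known. The full proof is in Section B.

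For $m\le N$ we have $w\le18m(N/m)^{1/k}$. Also $M\ge N/(2r+2)$ and $2\lceil r/2\rceil-1\le r$. Theorems 1 and 2 therefore give (1).

### 5.2 DSS networks

Both sides of the trade-off are realized by ordinary DSS layers. Recall that an orbit of $H$ is *regular* if its size is $|H|$.

**Theorem 3.**

*(a) For every $H\le S_d$, the least bandwidth with which ReLU DSS networks with at most $r$ aggregating layers approximate $F$ to every accuracy is $\Theta_r(N^{1/\lceil r/2\rceil})$.*

*(b) Suppose $H$ has a regular orbit on $\{1,\dots,d\}$. Let $f:\mathcal X^n\to\mathbb R^{n\times d}$ be $G$-equivariant and computed by a network of total bandwidth $m$. Then $f$ is a uniform limit of ReLU DSS networks with at most $2k-1$ aggregating layers of bandwidth $|H|w$, where $w$ is as in Theorem 2.*

The proof is in Section C.

### 5.3 Examples

**Sets of vectors and images.** The trivial group and the group of circular translations have regular orbits. So for DeepSets and for sets of images, with $d$ and $m$ fixed, three aggregating layers of bandwidth $O(\sqrt n)$ can replace any number of them. When $m\ge3$, two layers may need bandwidth $\Omega(n)$.

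**Logarithmically many steps.** Taking $k=\lceil\log_2(N+1)\rceil$ in Theorem 2 gives $O(\log N)$ steps of bandwidth at most $12m+6$.

**Aggregation by optimization.** Bartunov et al. (2022) pool by minimizing a sum of potentials $\sum_iE(x_i,p)$ over $p\in\mathbb R^m$. Suppose $\nabla_pE$ is continuous and $E(x,\cdot)$ is strongly convex, uniformly in $x$. Then the minimizer is an implicit statistic with $\xi=\nabla_pE$. For $m\le N$, three steps of bandwidth $O(\sqrt{mN})$ approximate it, regardless of the accuracy and the condition number.

## 6. Max aggregation and exact representation

The collapse depends both on summation and on allowing an arbitrarily small error. Let $F^{\max}$ be defined as in (3), with the double sum replaced by a maximum. It is computed by $r+1$ max-aggregation steps of bandwidth one.

**Theorem 4.**

*(a) An $r$-step network that aggregates only by coordinatewise maxima and has error below $1/2$ on $F^{\max}$ has bandwidth at least $\lfloor n/(r+1)\rfloor/r$. With sum aggregation, the least bandwidth that gives every accuracy is $\Theta_r(N^{1/\lceil r/2\rceil})$.*

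*(b) Some function is computed by $r+1$ sum-aggregation steps of bandwidth one, but is computed exactly by $r$ such steps only with bandwidth at least $M/r$.*

The proof is in Section D. For fixed $d$ and $r\ge3$, sums are thus polynomially more economical than maxima, even on a function defined by maxima. Exact and approximate representation both cost $\Theta(N)$ for one or two steps, and they part at three.

## 7. Conclusion

We have shown that restricting a set network of bounded total bandwidth to $r$ aggregation steps costs bandwidth of order $N^{1/\lceil r/2\rceil}$ in the worst case. The lower bound holds for networks of any size and precision. The upper bound packs a histogram into one real number, so it describes the limits of the continuous model and is not a practical recipe. It also shows that bounded-precision lower bounds can fail polynomially in that model. We have not determined the optimal dependence on $m$ and $r$ in (1), or the right form of Theorem 3(b) for groups without a regular orbit.

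---

# Supplementary material

## A. Proof of the lower bound

We use three facts about essential sets.

- **(E1)** The cube $[0,1]^E$ is $E$-essential. This is the Poincaré–Miranda theorem (Kulpa, 1997).
- **(E2)** An $I$-essential set is $I'$-essential for every $I'\subseteq I$. Indeed, an $I'$-test extends to an $I$-test by the functions $a_e-\frac12$.
- **(E3)** On an $\{e\}$-essential set, the coordinate $a_e$ takes every value in $[0,1]$. The tests $a_e-c$ give the values $c\in(0,1)$, and compactness gives the endpoints.

### A.1 Proof of Lemma 1

Suppose the claim fails. Then for every $y\in f(B)$ and every $\nu$ there is an $I_\nu$-test $g_{y,\nu}$ with no zero on $f^{-1}(y)$. By compactness, $y$ has an open neighborhood $U_y$ such that none of these $D+1$ tests has a zero on $f^{-1}(U_y)$. Choose $h>0$ such that every subset of $f(B)$ of diameter at most $h$ lies in some $U_y$.

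For $\nu=0,\dots,D$, let $C_\nu\subset\mathbb R^D$ consist of the points all of whose coordinates are at distance at least $h/(2D+2)$ from $h(\mathbb Z+\frac\nu{D+1})$. It is a union of disjoint closed cubes of side less than $h$. Each coordinate of a point rules out at most one $\nu$, so the sets $C_\nu$ cover $\mathbb R^D$.

The set $f^{-1}(C_\nu)$ is thus a finite disjoint union of closed pieces, each inside some $f^{-1}(U_y)$. Take a partition of unity on $[0,1]^E$ with one function per piece, equal to $1$ on that piece, and use it to combine the corresponding tests $g_{y,\nu}$. Convex combinations preserve the sign conditions. We obtain an $I_\nu$-test $g_\nu$ with no zero on $f^{-1}(C_\nu)$; if that set is empty, any test will do. Then $(g_0,\dots,g_D)$ is an $I$-test with no zero on $B$, a contradiction. ∎

### A.2 Proof of Theorem 1

**Legal inputs.** Divide the first elements into blocks $1,\dots,r+1$ of $\lfloor n/(r+1)\rfloor$ elements each, and set all entries of the remaining elements to $1$. Block $\ell$ stores an array $a_\ell\in[0,1]^M$ in its $M$ entries, which are

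$$\frac{2M(\ell-1)+2j+a_{\ell,j}}{2N},\qquad j=0,\dots,M-1 .$$

We call such inputs *legal*, and the numbers $j/M$ *addresses*. If $p_{t-1}=j/M$, then one argument of $\Lambda$ in (3) equals $a_{t,j}$ and all the others lie outside $(0,2)$. Hence $p_t=a_{t,j}$.

Let $\sigma_{t,\ell}(a_\ell;s_1,\dots,s_{t-1})$ be the contribution of block $\ell$ to the sum $s_t$. It is continuous in all its arguments. We will find two legal inputs with the same first block and the same transcript, on which $p_{r+1}$ equals $0$ and $1$. The network gives them the same output at the first element, which proves the theorem.

**Positions.** Put $q=2rw$. For even $t\le r$, a *position at time $t$* consists of the following data:

- arrays $a_1,\dots,a_t$ that make $p_0,\dots,p_t$ addresses, say $p_t=j/M$;
- nonempty closed sets $B_{t+1},\dots,B_{r+1}\subseteq[0,1]^M$;
- a set $J\subseteq\{0,\dots,M-1\}$ of size $q^{k-t/2}$.

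These must satisfy:

- **(P1)** $s_1,\dots,s_t$ are constant as the remaining arrays range over $B_{t+1}\times\dots\times B_{r+1}$.
- **(P2)** The entry $a_{t+1,j}$ takes every value in $[0,1]$ on $B_{t+1}$.
- **(P3)** If $t<r$, then $B_{t+2}\times\dots\times B_{r+1}$ is $(\{t+2,\dots,r+1\}\times J)$-essential.

Since $q^k\le M$, the full cubes give a position at time $0$ by (E1) and (E2). A position at time $r$ yields the two required inputs by (P1) and (P2). So suppose we have a position at time $t<r$. We make two moves.

**First move.** Apply (P3) and (E2) to tests that depend only on $a_{t+2}$. This shows that $B_{t+2}$ is $J$-essential. Moreover $|J|\ge q\ge w+1$.

As $s_1,\dots,s_t$ are fixed, $\sigma_{t+1,t+2}$ is a continuous map on $B_{t+2}$ with at most $w$ coordinates. Apply Lemma 1 with $w+1$ singletons from $J$, and then (E3). We get a fiber $B'_{t+2}$ of this map, and an index $j'$ such that $a_{t+2,j'}$ takes every value in $[0,1]$ on $B'_{t+2}$.

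Using (P2), fix $a_{t+1}\in B_{t+1}$ with $a_{t+1,j}=j'/M$. Then $p_{t+1}=j'/M$, and the contributions of blocks $1,\dots,t+2$ to $s_{t+1}$ are constant. If $t+1=r$, the whole transcript is now constant while $p_{r+1}=a_{r+1,j'}$ takes the values $0$ and $1$, and we are done.

**Second move.** Otherwise let $B=B_{t+3}\times\dots\times B_{r+1}$. After the first move, $s_{t+1}$ is a continuous function on $B$ that does not depend on $a_{t+2}\in B'_{t+2}$. Therefore

$$f=(\sigma_{t+1,\ell},\ \sigma_{t+2,\ell})_{\ell\ge t+3}$$

is a continuous map on $B$ alone. It has at most $2w(r-1)\le q-1$ coordinates.

As before, $B$ is $(\{t+3,\dots,r+1\}\times J)$-essential. Split $J$ into $q$ equal parts. By Lemma 1, some fiber $B'$ of $f$ is $(\{t+3,\dots,r+1\}\times J')$-essential for one of the parts $J'$.

The fiber $B'$ is a product. Indeed, the prescribed values of the $\sigma_{t+1,\ell}$ determine a value $s^*$ of $s_{t+1}$. Thus $B'=\prod_\ell B'_\ell$, where $B'_\ell$ is the closed set of those $a_\ell\in B_\ell$ for which both $\sigma_{t+1,\ell}(a_\ell;s_1,\dots,s_t)$ and $\sigma_{t+2,\ell}(a_\ell;s_1,\dots,s_t,s^*)$ have their prescribed values.

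Pick $j''\in J'$ and fix $a_{t+2}\in B'_{t+2}$ with $a_{t+2,j'}=j''/M$. Now $p_{t+2}=j''/M$, and $s_{t+1},s_{t+2}$ are constant on $B'$. So (P1) holds at time $t+2$. Conditions (P2) and (P3), with $J'$ in place of $J$, follow from (E2) and (E3). We have reached a position at time $t+2$, which completes the induction.

The argument used only that $s_t$ is a continuous function of the block contributions. It therefore applies to every continuous, associative and commutative aggregation. ∎

## B. Proof of the collapse theorem

The following standard lemma lets us avoid writing down decoders. Similar statements appear in the supplement of Maron et al. (2020) and in Lemma 9 of Krieg et al. (2024).

**Lemma 3.** *Let $T:\mathcal X^n\to\mathbb R^a$ be continuous.*

*(i) If $\varphi:\mathcal X\times\mathcal X^n\to\mathbb R^b$ is continuous and depends on $X$ only through $T(X)$, then $\varphi(x,X)=\phi(x,T(X))$ for a continuous $\phi$ on $\mathcal X\times\mathbb R^a$.*

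*(ii) If $f$ is continuous and $|f(X)-f(X')|<\varepsilon$ whenever $T(X)=T(X')$, then $|f-\rho\circ T|<\varepsilon$ for a continuous $\rho$ on $\mathbb R^a$.*

*Proof.* For (i), a continuous surjection between compact metric spaces is a quotient map. So $\phi$ is continuous on $\mathcal X\times T(\mathcal X^n)$, and Tietze's theorem extends it.

For (ii), choose $X_\tau\in T^{-1}(\tau)$ for each $\tau$ in the image. By compactness, $|f(X)-f(X_\tau)|<\varepsilon$ whenever $T(X)$ is close enough to $\tau$. Average the values $f(X_\tau)$ with a partition of unity subordinate to these neighborhoods, and extend. ∎

We also use two facts about semialgebraic sets (Bochnak et al., 1998). Semialgebraic maps do not increase dimension. If such a map has image of dimension at most $a$ and fibers of dimension at most $b$, then its domain has dimension at most $a+b$.

### B.1 Proof of Lemma 2

Let $\Sigma_1=\{y\in\Sigma:\|y\|=1\}$, a compact semialgebraic set of dimension at most $W-1$. It suffices to construct $\psi$ and $\alpha$ for $y\in\Sigma_1$. Their extensions that are positively homogeneous of degree one in $y$ are continuous on $\Sigma$ and keep properties (a)–(c).

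The function $|\Xi_X(p)|$ is continuous and positive on the compact set where $|p-Z(X)|\ge\varepsilon/2$. So we can fix $\delta>0$ such that

$$|\Xi_X(p)|\le7\delta\quad\Longrightarrow\quad|p-Z(X)|<\varepsilon/2. \tag{4}$$

**Step 1: few guesses leave a large tie.** Let $\ell=\lfloor W/(m+1)\rfloor$. Given polynomials $(\theta_v)_{v\in V}$ on $\mathbb R^m$ of degree at most $\ell$, define

$$\mathcal L(y)=\Big\{p\in P:\ \max_vy_ve^{\theta_v(p)}\text{ is attained by at least }2m+2\text{ indices}\Big\}.$$

We claim that the polynomials can be chosen so that $\mathcal L(y)$ has at most $\ell$ elements for every $y\in\Sigma_1$.

Suppose $\mathcal L(y)$ contains distinct points $p^0,\dots,p^\ell$. The maximum is positive, so it is attained only in the support of $y$. Hence there are sets $V^0,\dots,V^\ell\subseteq V$ of size $2m+2$, whose union has at most $W$ elements, and real numbers $\eta_v=\log y_v$ and $\lambda_a$, such that

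$$\eta_v+\theta_v(p^a)=\lambda_a\qquad(0\le a\le\ell,\ v\in V^a). \tag{5}$$

Fix the sets $V^a$. The variables $p^a,\lambda_a,\eta_v$ form at most $(m+1)(\ell+1)+W$ real parameters. Polynomials of degree at most $\ell$ take arbitrary values at $\ell+1$ distinct points. So for each value of the parameters, (5) imposes $(2m+2)(\ell+1)$ independent affine conditions on $\theta$.

Since $(m+1)(\ell+1)>W$, the conditions outnumber the parameters. The tuples $\theta$ for which (5) is solvable therefore form a semialgebraic set of positive codimension. There are finitely many choices of the sets $V^a$, and the claim follows.

Fix such a $\theta$. Note that $\{(y,p)\in\Sigma_1\times P:p\in\mathcal L(y)\}$ is compact.

**Step 2: a continuous substitute for the list.** The list can jump as $y$ varies, so we replace it by a matrix of low rank that varies continuously. Approximating $\xi$ by polynomials gives continuous maps $u:\mathcal X\to\mathbb R^D$ and $e_1,\dots,e_m:P\to\mathbb R^D$, for some $D$, with

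$$\|u(x)\|\le1,\qquad|\xi_j(x,p)-\langle u(x),e_j(p)\rangle|\le\delta.$$

Let $\Pi_y$ be the orthogonal projection onto the span of $\{e_j(p):j\le m,\ p\in\mathcal L(y)\}$. Its rank is at most $m\ell\le W$. By compactness, there is an open ball around $y$ such that $\|(I-\Pi_y)e_j(p)\|<\delta$ for all $y'\in\Sigma_1$ in the ball, all $p\in\mathcal L(y')$ and all $j$.

Cover $\Sigma_1$ by finitely many of these balls. Average their projections with weights proportional to $(\text{radius}-\text{distance to the center})_+$. This gives a continuous semialgebraic family of symmetric matrices $\Pi(y)$ with

$$0\preceq\Pi(y)\preceq I,\qquad\operatorname{tr}\Pi(y)\le W,\qquad\|(I-\Pi(y))e_j(p)\|\le\delta\quad\text{for }p\in\mathcal L(y).$$

Let $Q(y)=(2\Pi(y)-I)_+$, where the positive part is applied to the eigenvalues. This family is continuous and semialgebraic. By the trace bound, at most $2W$ eigenvalues of $\Pi(y)$ exceed $1/2$, so $\operatorname{rank}Q(y)\le2W$. Since $0\le1-(2\lambda-1)_+\le2(1-\lambda)$ for $\lambda\in[0,1]$,

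$$\|(I-Q(y))e_j(p)\|\le2\delta\qquad\text{for }p\in\mathcal L(y). \tag{6}$$

**Step 3: testing the list.** The set $R=\bigcup_{y\in\Sigma_1}\operatorname{im}Q(y)$ is semialgebraic of dimension at most $3W-1$. For each nonzero $z\in R$, the matrices $A\in\mathbb R^{3W\times D}$ with $Az=0$ form a subspace of codimension $3W$. So some $A$ annihilates no nonzero vector of $R$. Define

$$\psi(x,y)=AQ(y)u(x).$$

Suppose $\zeta(y,X)=\zeta(y,X')$, and let $\Delta=\frac1n\sum_i(u(x_i)-u(x'_i))$. Then $\|\Delta\|\le2$, and $Q(y)\Delta=0$ by the choice of $A$. For $p\in\mathcal L(y)$, (6) gives

$$|\langle\Delta,e_j(p)\rangle|=|\langle\Delta,(I-Q(y))e_j(p)\rangle|\le4\delta.$$

Consequently

$$|\Xi_X(p)-\Xi_{X'}(p)|\le6\delta\qquad\text{for }p\in\mathcal L(y). \tag{7}$$

**Step 4: a guess consistent with the test.** Let $T(y,X)=(y,\zeta(y,X))$ on $\Sigma_1\times\mathcal X^n$. For each $\tau$ in its image, choose an input $X_\tau$ that produces $\tau$. Consider the compact set

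$$\{(y,X,p):\ p\in\mathcal L(y),\ |\Xi_X(p)-\Xi_{X_\tau}(p)|\ge7\delta\}.$$

By (7), its image under $(y,X,p)\mapsto T(y,X)$ omits $\tau$, and hence omits a neighborhood of $\tau$.

Take a finite partition of unity on the image of $T$ subordinate to these neighborhoods, and use it to average the empirical measures of the $X_\tau$. This gives a probability measure $\hat\mu$, depending continuously on $T(y,X)$, such that

$$|\Xi_X(p)-\Xi_{\hat\mu}(p)|\le7\delta\qquad\text{for }p\in\mathcal L(y).$$

Our guess is $\hat p=Z(\hat\mu)$, a continuous function of $T(y,X)$. Since $\Xi_{\hat\mu}(\hat p)=0$, (4) yields

$$\hat p\in\mathcal L(y)\quad\Longrightarrow\quad|\hat p-Z(X)|<\varepsilon/2. \tag{8}$$

**Step 5: selection.** Let $\lambda$ be the $(2m+2)$-th largest of the numbers $y_ve^{\theta_v(\hat p)}$, counted with multiplicity, or $0$ if $V$ has fewer elements. Put

$$\alpha_v(y,X)=\big(y_ve^{\theta_v(\hat p)}-\lambda\big)_+ .$$

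This map is continuous and satisfies (a) and (b).

If $\alpha(y,X)=0$, then the maximum is attained at least $2m+2$ times, so $\hat p\in\mathcal L(y)$. An input $X'$ with $\zeta(y,X')=\zeta(y,X)$ has the same guess $\hat p$. Applying (8) to both $X$ and $X'$ proves (c). ∎

### B.2 Proof of Theorem 2

Put $c=2m+1$, $q=\lceil((N+1)/c)^{1/k}\rceil$ and $W=cq$. Take a forest of $c$ complete $q$-ary trees of depth $k$. Let $V_j$ be its set of nodes at depth $j$, and let $\pi(v)$ be the parent of $v$. The forest has $K=cq^k>N$ leaves, which we number $0,\dots,K-1$.

By uniform continuity, choose $h>0$ such that $|Z(X)-Z(X')|<\varepsilon$ whenever $|X-X'|\le h$ after reordering the elements.

**Grids.** For a leaf $v$, choose a continuous $g_v:\mathbb R\to[0,1]$ that equals $1$ within distance $h/(4K)$ of the grid $h(\mathbb Z+v/K)$ and vanishes at distance $h/(2K)$ or more. At any point at most one of these functions is nonzero. For an inner node $v$, let $g_v$ be the average of the functions of its children. Put

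$$b_v(X)=\sum_{i=1}^n\sum_{a=1}^dg_v(x_{ia}),$$

and call $v$ *good* if $b_v(X)<1$. The average of $b_v$ over the leaves is at most $N/K<1$. So some root is good. Every good inner node has a good child.

For a leaf $v$, consider the points of $\mathcal X$ all of whose coordinates are at distance at least $h/(4K)$ from its grid. They form finitely many disjoint closed boxes of diameter at most $h$. Choose a continuous $\gamma_v$ equal to $(n+1)^a$ on the $a$-th box, and put $\kappa_v(X)=\sum_i\gamma_v(x_i)$.

If $v$ is good, every $x_i$ lies in one of the boxes. The digits of $\kappa_v(X)$ in base $n+1$ then count the elements in each box. Hence

$$v\text{ is good for }X\text{ and }X',\quad\kappa_v(X)=\kappa_v(X')\qquad\Longrightarrow\qquad|Z(X)-Z(X')|<\varepsilon. \tag{9}$$

**The network.** Give the nodes vectors $\omega_v=(1,t_v,\dots,t_v^{W-1})$ with distinct real $t_v$. Any $W$ of these vectors are linearly independent.

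We construct vectors $\alpha^j(X)\in\mathbb R^{V_j}_{\ge0}$ for $0\le j<k$. Each has at most $c$ nonzero entries, is continuous in $X$, and is determined by the first $2j$ steps of the transcript. Start with $\alpha^0=(1,\dots,1)$, and proceed as follows for $j=1,\dots,k$.

*Step $2j-1$* pools

$$\sum_{v\in V_j}\alpha^{j-1}_{\pi(v)}\,b_v(X)\,\omega_v\in\mathbb R^W .$$

When $j=k$, it also pools the same expression with $\kappa_v$ in place of $b_v$. Both $b_v$ and $\kappa_v$ are sums over the elements, so this step has the form (2) by Lemma 3(i).

At most $W$ nodes have $\alpha^{j-1}_{\pi(v)}>0$, and the earlier transcript determines these nodes and their weights. By linear independence, the transcript now determines $b_v(X)$ at all of them, and also $\kappa_v(X)$ when $j=k$. It therefore determines the vector

$$y^j_v=\alpha^{j-1}_{\pi(v)}\,(1-b_v(X))_+,\qquad v\in V_j .$$

This vector is continuous in $X$ and is supported on at most $W$ nodes, all of them good.

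*Step $2j$*, for $j<k$, pools $\zeta(y^j,X)\in\mathbb R^{3W}$, where Lemma 2 is applied with $V=V_j$. This has the form (2), again by Lemma 3(i). The vector $\alpha^j=\alpha(y^j,X)$ has the required properties by parts (a) and (b) of Lemma 2.

The network has $2k-1$ steps and bandwidth at most $3W=w$.

**Correctness.** Let $X$ and $X'$ have the same transcript. They then have the same vectors $y^j$ and $\alpha^j$.

Some root is good and has a good child, so $y^1\ne0$. If $\alpha^j\ne0$ for some $1\le j<k$, then its support contains a good node, which has a good child, so $y^{j+1}\ne0$. One of two cases must therefore occur.

1. Some $j<k$ has $y^j\ne0$ and $\alpha^j=0$. Then $|Z(X)-Z(X')|<\varepsilon$ by Lemma 2(c).
2. We have $y^k\ne0$. A leaf $v$ in its support is good for both inputs and has $\kappa_v(X)=\kappa_v(X')$. Then $|Z(X)-Z(X')|<\varepsilon$ by (9).

Lemma 3(ii) now provides a continuous readout $\hat Z$ within $\varepsilon$ of $Z$.

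Finally, let $Z$ be the transcript of a network with outputs $\rho(x_i,Z(X))$. Then $\rho(x_i,\hat Z(X))$ converges uniformly to these outputs as $\varepsilon\to0$. ∎

## C. Proof of Theorem 3

In any $r$-step network we may replace the maps $\phi_t$ and $\rho$ by ReLU MLPs that approximate them on large compact sets. By induction on $t$ and uniform continuity, the change in the output can be made arbitrarily small. The number of steps and the bandwidth stay the same. Stored values can be carried through ReLU layers by the identity $z=z_+-(-z)_+$.

**(a)** The lower bound follows from Theorem 1 and Section 3.3.

For the upper bound, view the input as a set of $N$ scalars. Formula (3) is a network of total bandwidth $r+1$ on this set. Theorem 2 approximates it with at most $r$ steps of bandwidth $w=O_r(N^{1/\lceil r/2\rceil})$.

Applying one MLP to the channels of every entry is a sequence of DSS layers with $L_2=0$. Summing $w$ channels over all entries and broadcasting the result is a DSS layer with $\operatorname{rank}L_2\le w$. Both operations commute with $S_d$, and hence with $H$.

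**(b)** We use group averaging over a regular orbit, as in Ravanbakhsh (2020). Let $\mathcal N$ be a ReLU network from Theorem 2 that is within $\varepsilon$ of $f$. Since $f$ is equivariant, the function

$$X\mapsto\frac1{|H|}\sum_{h\in H}h\cdot\mathcal N(h^{-1}\cdot X)$$

is also within $\varepsilon$ of $f$. We implement it with DSS layers. Let $O=\{hv_0:h\in H\}$ be a regular orbit.

The first layer writes $h^{-1}\cdot x_i$ into $d$ channels at position $hv_0$ of element $i$, and writes zero outside $O$. This is a linear $H$-equivariant map on each element.

We then run $\mathcal N$ separately at each position of $O$. Its aggregation steps become sums over the elements at each of these positions. They are DSS layers with $\operatorname{rank}L_2\le|H|w$.

The last layer maps the features $z$ of an element to $|H|^{-1}\sum_hh\cdot z(hv_0)$. It is linear and $H$-equivariant, and it does not aggregate. ∎

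## D. Proof of Theorem 4

We use the legal inputs of Section A.2.

**(a)** Whenever the pointers are addresses, $F^{\max}$ and $F$ agree on legal inputs. So the proof of Theorem 1 applies to $F^{\max}$. A maximum of $N$ numbers $z_a$ is within $(\log N)/\beta$ of $\beta^{-1}\log\sum_ae^{\beta z_a}$. Hence $F^{\max}$ is a uniform limit of sum-aggregation networks of total bandwidth $r+1$, and Theorem 2 gives the matching upper bound.

Now consider a max-aggregation network with $rw<\lfloor n/(r+1)\rfloor$. We fix elements one at a time and call the others *free*. At time $t$ we maintain three conditions:

- Blocks $1,\dots,t$ and at most $tw$ elements of later blocks are fixed.
- $s_1,\dots,s_t$ are constant over all legal completions.
- $p_t$ is the address of an entry of a free element in block $t+1$.

These hold at time $0$. Given them at time $t<r$, go through the coordinates of $\phi_{t+1}(\cdot,s_1,\dots,s_t)$ in turn. Maximize each coordinate over all free elements of blocks $t+2,\dots,r+1$ and all their legal values, and fix one maximizing element at a maximizing value. Afterwards the coordinatewise maximum over these blocks is the same for all legal completions.

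At most $(t+1)w\le rw$ elements of block $t+2$ are fixed, so one of them is free. Complete block $t+1$ so that $p_{t+1}$ addresses an entry of this element. The conditions now hold at time $t+1$.

At time $r$ the transcript and the first block are fixed, while $p_{r+1}$ can be $0$ or $1$. So the error is at least $1/2$.

**(b)** Put $p_0=0$ and, with the convention $0^0=1$,

$$p_t=\sum_{i,v}\sum_{j=0}^{M-1}\Lambda\big(2Nx_{iv}-2M(t-1)-2j\big)\,p_{t-1}^{\,j}.$$

The function $p_{r+1}$ is computed by $r+1$ steps of bandwidth one. On legal inputs, $p_t=\sum_ja_{t,j}\,p_{t-1}^{\,j}$, so each array acts as a polynomial of degree less than $M$.

We use Hurewicz's theorem (Hurewicz & Wallman, 1941, Theorem VI 7): a continuous map from a nonempty compact metric space $B$ of finite covering dimension to $\mathbb R^w$ has a fiber of dimension at least $\dim B-w$.

Suppose an $r$-step network has $rw<M$. At time $t$ we maintain fixed arrays $a_1,\dots,a_t$ and compact sets $B_{t+1},\dots,B_{r+1}$ of dimension at least $M-tw$. We require that $s_1,\dots,s_t$ are constant on their product, and that $p_{t+1}$ takes infinitely many values on $B_{t+1}$. The full cubes satisfy this at time $0$.

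For $t<r$, replace each $B_\ell$ with $\ell\ge t+2$ by a fiber of $\sigma_{t+1,\ell}$ of dimension at least $M-(t+1)w\ge1$. In particular, the new $B_{t+2}$ is infinite.

Choose $M$ distinct attainable values of $p_{t+1}$. A polynomial of degree less than $M$ is determined by its values at these points. So at one of them, the polynomials in $B_{t+2}$ take infinitely many values. Fix $a_{t+1}\in B_{t+1}$ so that $p_{t+1}$ equals that point. The requirements now hold at time $t+1$.

At time $r$ the transcript and the first block are fixed, but $p_{r+1}$ is not constant. So the network does not compute $p_{r+1}$. ∎
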